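# A Sharp Asymmetry Threshold for Dimension-Free Solution of Nonlinear Equations with Nonsingular Mean Jacobians

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the Jacobian of a system of n nonlinear equations may be from symmetric before the number of function evaluations must depend on n. Suppose that all averages of the Jacobian have singular values in [m, M] and skew-symmetric part of norm at most δ. 1) If δ < m, a randomized norm descent method reaches accuracy ε with an expected number of evaluations that is polynomial in M/(m−δ), logarithmic in 1/ε and independent of n. The mapping need only be Lipschitz continuous. 2) If δ ≥ m, every method needs a number of evaluations proportional to n, even on linear systems. 3) If the bounds are assumed only pointwise, the threshold is still δ = m for any prescribed modulus of continuity of the Jacobian, with a cost that depends on this modulus. With no modulus we prove a dimension-free linear rate for δ < m/2 and leave m/2 ≤ δ < m open. Evaluations are assumed exact, and the constant in 1) is very large.

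**Keywords:** Nonlinear Equations, Symmetric Jacobian, Descent Direction, Evaluation Complexity

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

where only values of $F:R^n\to R^n$ are available. Write $J(x)$ for the Jacobian. The gradient of the norm function $\frac12\|F\|^2$ is $J^TF$, and in general it takes $n$ differences to approximate it. When $J$ is symmetric, the single difference

$$q(x)=\frac{F(x+tF(x))-F(x)}{t} \tag{2}$$

is enough. This observation underlies the methods of Li and Fukushima [2] and of Gu, Li, Qi and Zhou [3].

Yuan, Wang and Wei [1] combine (2) with a positive definite rank-one update. They study global convergence when $J$ is symmetric, bounded and uniformly nonsingular, and they report iteration counts that hardly change with $n$. Su, Zhang and Zhao [4] recently proved dimension independence for a different method. If $J$ is symmetric with singular values in $[m,M]$ everywhere, they reach accuracy $\varepsilon$ with $O((M/m)^2\ln(1/\varepsilon))$ evaluations, with no modulus of continuity for $J$. Their proof uses the potential of $F$. Without symmetry, Grapiglia and Chorobura [5] give evaluation bounds for Lipschitz Jacobians, which are logarithmic in the strongly monotone case.

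Exact symmetry is easily lost, for instance by adding a convection term to the boundary value problem tested in [1]. How much of it does dimension independence require? We measure asymmetry by

$$\|J(x)-J(x)^T\|\le 2\delta , \tag{3}$$

and we allow $J$ to be indefinite.

For linear systems it is known that $\delta<m$ gives a dimension-free rate for GMRES. This follows from the spectral sets of Crouzeix and Greenbaum [6], and the condition also appears in work of H. Chen and C. Greif on saddle-point systems. With a Lipschitz Jacobian, one can use such a solver inside Newton's method.

Neither [1] nor [4] assumes a Lipschitz Jacobian, and without one there are three obstacles. Differences in different directions belong to different matrices. A Newton direction for one of these matrices need not be a descent direction over a step of useful length. Finally, the usual remedy of nonsmooth optimization, a gradient of least norm, requires products with $J^T$. The direction (2) is no substitute: if $F$ is $m$ times a plane rotation with $\delta>m/\sqrt2$, then $-q$ is an ascent direction.

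We overcome these obstacles when the averages of the Jacobian are uniformly nonsingular. This is a quantitative form of Clarke's condition [7]. It is also the property needed in the mean value proof of the inequality $\|F(x)-F(y)\|\ge m\|x-y\|$ used in [1]. Our results are as follows.

1) Under this condition, a dimension-free linear solver for the mean Jacobians and nearby matrices yields a dimension-free nonlinear solver, whatever the asymmetry (Theorem 3.1).

2) For $\delta<m$ the resulting cost is polynomial in $M/(m-\delta)$ (Theorem 3.2). For $\delta\ge m$ no dimension-free bound exists (Theorem 4.1).

3) Under pointwise nonsingularity, the threshold is the same if $J$ has a prescribed modulus of continuity (Corollary 3.1). With no modulus, a fixed-step iteration along (2) attains the order of [4] for each fixed $\delta/m<1/2$ (Theorem 3.3).

Several ingredients are borrowed. Learning from a failed step is the idea of Goldstein [8] and of Zhang et al. [9]. Our inner loop is a perceptron [10], and our recursion rests on the absence of deep bounded trees in Hilbert space [11]. Inexact products are treated as a matrix perturbation, as in [12]. The new point is a way to combine these into a search for a descent direction that uses neither $J^T$ nor continuity of $J$.

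Section 2 describes the method, Section 3 proves the upper bounds, and Section 4 proves the lower bound. Norms are Euclidean or spectral, $F_k=F(x_k)$, and $\kappa=M/m$.

## 2. Algorithm

The method uses the constants $m,M,\delta,\rho,N,\beta$ and the linear solver LIN of Assumptions A and B in Section 3. Put

$$\Delta=\max\{m,\delta\},\qquad \tau=\frac m{80},\qquad \lambda=\frac{\tau}{\Delta},\qquad \gamma=\frac{\tau}{8},$$

$$D=\Big\lceil \frac{125\Delta^2}{m^2}\Big\rceil,\qquad T=\Big\lceil\frac{16M^2}{\tau^2}\Big\rceil,\qquad L=2^D\big((D+1)T+N\big), \tag{4}$$

$$\eta=\min\Big\{\frac{\beta}{\sqrt N},\frac{\tau}{8\sqrt D+8}\Big\},\qquad c=\frac{\eta}{8M},\qquad S=\Big\lceil \frac{32M^2}{\eta^2}\ln(2L)\Big\rceil .$$

At a point $x$ with $F(x)\ne0$, let

$$e=\frac{F(x)}{\|F(x)\|},\qquad r=\min\Big\{\frac\rho2,\frac{\gamma\|F(x)\|}{M^2}\Big\}. \tag{5}$$

An *attempt* at $x$ uses the three procedures below. Every probability measure in them is a finite mixture of uniform distributions on segments $[x,x-rd]$ with $\|d\|=1$.

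**TEST$(d)$,** for a unit vector $d$. If

$$\langle F(x)-F(x-rd),e\rangle\ge\gamma r, \tag{6}$$

the whole attempt stops and is successful, with direction $d$. Otherwise the attempt continues.

**PRODUCT$(\mu,v)$,** for a measure $\mu$ and a unit vector $v$. Suppose that this is the $j$th call of PRODUCT in the attempt. Record $v_j=v$, and put

$$\sigma_j=rc^j,\qquad \Xi_j=\sum_{i\le j}\sigma_i\omega_iv_i,\qquad \Xi_0=0,$$

where the $\omega_i$ are independent and uniform on $[0,1]$. Return the mean of $S$ independent samples of

$$\frac{F(Y+\Xi_{j-1}+\sigma_jv_j)-F(Y+\Xi_{j-1})}{\sigma_j}. \tag{7}$$

Here $Y$ has law $\mu$, and $Y$ and the $\omega_i$ are drawn afresh for each sample.

**SEARCH$(j,U)$,** for an integer $j\ge0$ and a subspace $U$. It returns a measure.

*Case $j=0$.* Let $P$ be the orthogonal projector onto $U$, let $\{u_i\}$ be an orthonormal basis of $U$, and put $\Lambda=P+\lambda(I-P)$ and $w_0=0$. For $t=1,\dots,T$:

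- Put $d_t=\Lambda w_{t-1}/\|\Lambda w_{t-1}\|$, or $d_t=e$ if $w_{t-1}=0$, and call TEST$(d_t)$.
- Let $\nu_t$ be uniform on $[x,x-rd_t]$, and put $w_t=w_{t-1}+g_t$, where

$$g_t=\sum_i\langle \mathrm{PRODUCT}(\nu_t,u_i),e\rangle u_i+\lambda(I-P)\,\mathrm{PRODUCT}(\nu_t,e). \tag{8}$$

Return $(\nu_1+\dots+\nu_T)/T$.

*Case $j\ge1$.*

- Put $\mu'=$ SEARCH$(j-1,U)$.
- Run LIN with right-hand side $e$. Orthonormalize its queries as they arrive, call PRODUCT$(\mu',\cdot)$ on each new orthonormal vector, and answer by linearity. Allow at most $N$ queries. Let $z$ be the output, or $z=0$ if there is none.
- Put $\mu''=$ SEARCH$(j-1,U+\mathrm{span}\{z\})$.

Return $(\mu'+\mu'')/2$.

**Transpose-Free Descent Algorithm (TFDA).**

Step 0: Take $x_0\in R^n$ and $k=0$.

Step 1: Stop if $F_k=0$. Otherwise define $e$ and $r$ by (5) at $x=x_k$.

Step 2: Make an attempt by calling SEARCH$(D,\{0\})$, with the counter of PRODUCT reset. Repeat until an attempt succeeds, with direction $d$.

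Step 3: Put $x_{k+1}=x_k-rd$, increase $k$ by one, and return to Step 1.

**Remark 1.** a) Every subspace $U$ has dimension at most $D$. An attempt has at most $2^D$ calls of SEARCH at level zero and fewer than $2^D$ calls of LIN. It therefore calls each of TEST and PRODUCT at most $L$ times, and it costs at most $3LS$ evaluations.

b) The covariance of $\Xi_j$ is that of $\Xi_{j-1}$ plus $\sigma_j^2v_jv_j^T/12$. This is a rank-one update of the form used in [1]. Here it determines the directions in which $F$ is smoothed.

## 3. Convergence Analysis

Let $F$ be locally Lipschitz, so that $J$ exists almost everywhere. Fix $\rho\in(0,\infty]$, and let $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$. Denote by $\mathcal J(x)$ the closed convex hull of the Jacobians $J(y)$ with $\|y-x\|<\rho$. Its members are the *mean Jacobians* at $x$.

**Assumption A.** There are $M\ge m>0$ and $\delta\ge0$ such that, for all $x\in\Omega$, $A\in\mathcal J(x)$ and $v\in R^n$,

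$$m\|v\|\le\|Av\|\le M\|v\|,\qquad \|A-A^T\|\le2\delta. \tag{9}$$

Only the lower bound in (9) is more than a pointwise condition. For example, let $F(x)=A_0x+G(x)$, where $G$ has a Lipschitz constant below the least singular value of $A_0$. Then Assumption A holds with $\rho=\infty$. The test problem of [1] has this form.

**Assumption B.** There are an integer $N\ge1$, a number $\beta\in(0,m/64]$ and a deterministic procedure LIN with the following property. Let $A'$ be within distance $\beta$ of a mean Jacobian at a point of $\Omega$, and let $\|b\|=1$. From at most $N$ products $v\mapsto A'v$, LIN finds $z$ with $\|b-A'z\|\le1/8$.

We will derive Assumption B from Assumption A when $\delta<m$. In Lemmas 3.1–3.3 both assumptions are in force, and we consider one attempt at a point $x\in\Omega$.

The first lemma shows that the answers of PRODUCT are consistent with one smoothed Jacobian, although this Jacobian is determined only when the attempt is over.

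**Lemma 3.1** With probability at least $1/2$, there is a map $\mu\mapsto A_\mu\in\mathcal J(x)$, affine in $\mu$, with the following properties.

1) Every call PRODUCT$(\mu,v)$ returns a vector within $\eta$ of $A_\mu v$.

2) If (6) fails for $d$, and $\nu$ is uniform on $[x,x-rd]$, then $\langle A_\nu d,e\rangle\le\tau/4$.

**Proof.** The mapping $F$ is $M$-Lipschitz on the ball of radius $\rho$ about $x$, so the samples (7) have norm at most $M$. Condition on everything preceding the $j$th call, and let $a_j$ be the expectation of (7).

The distance from the sample mean to $a_j$ has expectation at most $M/\sqrt S\le\eta/4$. Changing one sample changes this distance by at most $2M/S$. By the bounded differences inequality [13], the distance exceeds $\eta/2$ with probability at most

$$\exp\big(-S\eta^2/(32M^2)\big)\le 1/(2L).$$

Hence, with probability at least $1/2$, every answer is within $\eta/2$ of its $a_j$. Fix such a run, and let $\ell$ be its number of calls.

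Keep $v_1,\dots,v_\ell$ fixed and take new independent variables $\omega_i$. Let $\Xi=\Xi_\ell+W$, where $W$ is independent and uniform in the ball of radius $\sigma_{\ell+1}$. Define

$$A_\mu=E\,J(Y+\Xi),\qquad Y\sim\mu .$$

Because of $W$, the vector $Y+\Xi$ has a density, and we may differentiate $F$ under the expectation. Since $c\le1/8$,

$$\|\Xi-\Xi_j\|\le2c\sigma_j\qquad(0\le j\le\ell), \tag{10}$$

where $\sigma_0=r$. In particular $\|Y+\Xi-x\|<2r\le\rho$, and so $A_\mu\in\mathcal J(x)$.

Let the $j$th call be PRODUCT$(\mu,v_j)$, and put $Z=\Xi-\Xi_j$. Integration over $\omega_j$ gives

$$A_\mu v_j=\sigma_j^{-1}E\big[F(Y+\Xi_{j-1}+\sigma_jv_j+Z)-F(Y+\Xi_{j-1}+Z)\big].$$

By (10), this differs from $a_j$ by at most $4Mc=\eta/2$, which proves 1).

Similarly, $rA_\nu d=E[F(x+\Xi)-F(x-rd+\Xi)]$. This differs from $F(x)-F(x-rd)$ by at most $4Mcr=\eta r/2$. If (6) fails, then $\langle A_\nu d,e\rangle\le\gamma+\eta/2\le\tau/4$. ∎

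In the next two lemmas, suppose that the conclusion of Lemma 3.1 holds and that every test fails. Write

$$p_\mu=A_\mu^Te .$$

The algorithm cannot compute this vector. By (9), its norm lies in $[m,M]$.

**Lemma 3.2** The measure $\mu$ returned by SEARCH$(0,U)$ satisfies $\|Pp_\mu\|\le m/16$ and $\|p_\mu\|\le5\Delta$.

**Proof.** We have $\langle A_\nu u_i,e\rangle=\langle p_\nu,u_i\rangle$ and $\|A_\nu e-p_\nu\|\le2\delta$. Thus (8) and Lemma 3.1 give

$$\|g_t-\Lambda p_{\nu_t}\|\le\eta\sqrt D+\lambda(\eta+2\delta)\le\frac{17\tau}{8}. \tag{11}$$

In particular $\|g_t\|\le2M$. Since the test of $d_t$ fails,

$$\langle\Lambda p_{\nu_t},w_{t-1}\rangle=\langle p_{\nu_t},\Lambda w_{t-1}\rangle\le\frac\tau4\|w_{t-1}\| .$$

So $\langle g_t,w_{t-1}\rangle\le a\|w_{t-1}\|$ with $a=19\tau/8$, and therefore

$$\|w_t\|^2\le(\|w_{t-1}\|+a)^2+4M^2 .$$

Induction yields $\|w_t\|\le at+2M\sqrt t$. Averaging (11), we obtain

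$$\|\Lambda p_\mu\|\le a+\frac{2M}{\sqrt T}+\frac{17\tau}{8}\le5\tau .$$

Hence $\|Pp_\mu\|\le5\tau=m/16$ and $\|p_\mu\|\le5\tau/\lambda=5\Delta$. ∎

**Lemma 3.3** The measure $\mu$ returned by SEARCH$(j,U)$ satisfies

$$\|Pp_\mu\|\le\frac m{16},\qquad \|p_\mu\|^2\le25\Delta^2-\frac{jm^2}{5}, \tag{12}$$

where $P$ projects onto $U$.

**Proof.** We use induction on $j$, starting from Lemma 3.2. Both recursive calls use subspaces containing $U$. The first inequality thus holds for $\mu'$ and $\mu''$, and also for their average.

Let $y_i$ be the orthonormal vectors used in the call of LIN, and let $b_i$ be the corresponding answers of PRODUCT. LIN has received exact products with the matrix

$$A'=A_{\mu'}+\sum_i(b_i-A_{\mu'}y_i)y_i^T ,$$

and $\|A'-A_{\mu'}\|\le\eta\sqrt N\le\beta$. Assumption B gives $\|e-A'z\|\le1/8$. It follows that $z\ne0$ and $\langle A'z,e\rangle\ge0.99\|A'z\|$. Consequently

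$$\langle p_{\mu'},z\rangle\ge\big(0.99(m-\beta)-\beta\big)\|z\|\ge0.958\,m\|z\| .$$

The subspace of the second recursive call contains $z$, so $\langle p_{\mu''},z\rangle\le m\|z\|/16$. Hence

$$\|p_{\mu'}-p_{\mu''}\|^2\ge(0.8955\,m)^2\ge\frac{4m^2}{5}.$$

The second inequality in (12) now follows from the identity

$$\|p_\mu\|^2=\tfrac12\|p_{\mu'}\|^2+\tfrac12\|p_{\mu''}\|^2-\tfrac14\|p_{\mu'}-p_{\mu''}\|^2 .\qquad ∎$$

These lemmas transfer linear solvability to (1). Below, $C$ denotes an absolute constant, and $1/\infty=0$.

**Theorem 3.1** Let Assumptions A and B hold. The norms $\|F_k\|$ generated by TFDA decrease strictly. With probability one, the iterates reach or converge to a solution of (1). For $0<\varepsilon\le\|F_0\|/2$, the expected number of evaluations needed to obtain $\|F_k\|\le\varepsilon$ is at most

$$C\,LS\Big(\kappa^2\ln\frac{\|F_0\|}{\varepsilon}+\frac{\|F_0\|}{m\rho}\Big). \tag{13}$$

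The numbers $L$ and $S$ depend only on $M/m$, $\delta/m$, $\beta/m$ and $N$.

**Proof.** Suppose that the conclusion of Lemma 3.1 holds and every test fails. Then (12) with $j=D$ gives $\|p_\mu\|^2\le0$, contrary to $\|p_\mu\|\ge m$. So each attempt succeeds with conditional probability at least $1/2$. By Remark 1, an iteration has expected cost at most $6LS$.

From (5) and (6),

$$\|F_{k+1}\|^2\le\|F_k\|^2-2\gamma r\|F_k\|+M^2r^2\le\|F_k\|^2-\gamma r\|F_k\| . \tag{14}$$

Thus the norms decrease, and the iterates stay in $\Omega$.

A step with $r=\rho/2$ reduces $\|F_k\|$ by at least $\gamma\rho/4$, so there are at most $4\|F_0\|/(\gamma\rho)$ such steps. Every other step multiplies $\|F_k\|^2$ by at most $1-\gamma^2/M^2$. Since $\gamma=m/640$, we get (13).

Finally, the step lengths are at most $\gamma\|F_k\|/M^2$ and are therefore summable. The iterates converge, and their limit solves (1). ∎

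We next verify Assumption B below the threshold. The following lemma is an explicit form of the linear result mentioned in the introduction. Its first step is the extragradient estimate [14]. Write $\mathcal K_N(A,b)=\mathrm{span}\{b,Ab,\dots,A^{N-1}b\}$.

**Lemma 3.4** Let a real matrix $A$ satisfy (9) with $\vartheta=1-\delta/m>0$. Put

$$j=\Big\lceil\frac{16\kappa}{\vartheta}\ln\frac{16}{\vartheta}\Big\rceil,\qquad N=2j\Big\lceil\frac{17}{\vartheta}\Big\rceil .$$

For every $b\in R^n$, some $z\in\mathcal K_N(A,b)$ satisfies $\|b-Az\|\le\|b\|/8$.

**Proof.** The bounds (9) remain valid for complex vectors. The matrix $B=mI-iA$ satisfies

$$\mathrm{Re}\langle Bv,v\rangle\ge\vartheta m\|v\|^2,\qquad\|B\|\le2M. \tag{15}$$

Let $h=1/(4M)$ and $R=I-hB+h^2B^2$. For $y=v-hBv$ we have $Rv=v-hBy$, and expansion gives

$$\|Rv\|^2=\|v\|^2-2h\,\mathrm{Re}\langle By,y\rangle-\|v-y\|^2+\|hB(v-y)\|^2 .$$

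The last two terms have a nonpositive sum, and $\|y\|\ge\|v\|/2$. So $\|R\|^2\le1-\vartheta/(8\kappa)$, and $\|R^j\|\le\vartheta/16$.

Put $b'=b-R^jb$. Since $A+imI=iB$, we can write $b'=(A+imI)z$ with $z$ in the complex span of $\mathcal K_{2j}(A,b)$. Let $w=imz=b'-Az$. The inequality $m\|z\|\le\|Az\|$ says that $\|w\|\le\|b'-w\|$. Together with (15), it gives

$$\vartheta\|w\|^2\le\mathrm{Re}\langle b',w\rangle\le\tfrac12\|b'\|^2 .$$

Therefore

$$\|b'-\vartheta Az\|^2=\|(1-\vartheta)b'+\vartheta w\|^2\le(1-\vartheta/2)\|b'\|^2 .$$

It follows that

$$\|b-\vartheta Az\|\le\Big[\frac{\vartheta}{16}+\Big(1+\frac{\vartheta}{16}\Big)\Big(1-\frac\vartheta4\Big)\Big]\|b\|\le\Big(1-\frac\vartheta8\Big)\|b\| .$$

The same bound holds for the real part of $z$. Apply this construction $\lceil17/\vartheta\rceil$ times, each time to the current residual. The total correction lies in $\mathcal K_N(A,b)$, and the final residual has norm at most $\exp(-17/8)\|b\|\le\|b\|/8$. ∎

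**Theorem 3.2** Let Assumption A hold with $\delta<m$, and put $\chi=M/(m-\delta)$. Then TFDA, with GMRES as LIN, has all the properties in Theorem 3.1. Its expected number of evaluations is at most

$$C\chi^6\ln^3(2\chi)\Big(\kappa^2\ln\frac{\|F_0\|}{\varepsilon}+\frac{\|F_0\|}{m\rho}\Big). \tag{16}$$

**Proof.** Take $\beta=(m-\delta)/64$. A matrix within $\beta$ of a mean Jacobian satisfies (9) with the constants $m-\beta$, $M+\beta$ and $\delta+\beta$. Their gap is $31(m-\delta)/32$. GMRES minimizes the residual over $\mathcal K_N$ using $N$ products. So Lemma 3.4 gives Assumption B with $N=O(\chi^2\ln(2\chi))$.

In (4) we now have $D=125$ and $T=O(\kappa^2)$. Hence $L=O(\chi^2\ln(2\chi))$, $M/\eta=O(\chi\sqrt N)$ and $S=O(\chi^4\ln^2(2\chi))$. Substitution in (13) proves (16). ∎

**Remark 2.** Randomization is needed only for the polynomial bound. On each segment of $\mu$, the expectation of (7) is an integral over at most $L$ scalar variables. The integrand is Lipschitz in each of them with constant at most $2Mc^{-L}$. A product quadrature rule, of size independent of $n$ and $x$, therefore computes it to within $\eta/2$. With this rule in place of sampling, every attempt succeeds and the method is deterministic and dimension-free.

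We turn to hypotheses on the Jacobians alone.

**Assumption C.** $F$ is continuously differentiable, and (9) holds for $A=J(x)$ at every $x\in R^n$.

**Corollary 3.1** Let Assumption C hold with $\delta<m$. Suppose that $\|J(x)-J(y)\|\le(m-\delta)/2$ whenever $\|x-y\|<\rho$. Then TFDA, run with $(m+\delta)/2$ in place of $m$, satisfies (16).

**Proof.** Each member of $\mathcal J(x)$ is within $(m-\delta)/2$ of $J(x)$. So Assumption A holds with $(m+\delta)/2$ in place of $m$, and $\chi$ and $\kappa$ increase by at most a factor of two. ∎

Below half of the threshold, neither averages nor a modulus of continuity are needed. The merit function in the next proof is modeled on the forward-backward envelope [15], with a line integral replacing the missing potential.

**Theorem 3.3** Let Assumption C hold with $\zeta=1-2\delta/m>0$. Define $q$ by (2) with $t=\zeta/(3M)$, and put $\alpha=\zeta^2/(56M^2)$. The iteration $x_{k+1}=x_k-\alpha q(x_k)$ uses two evaluations per step and satisfies

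$$\|F_k\|^2\le2\Big(1-\frac{\zeta^3}{150\kappa^2}\Big)^k\|F_0\|^2 . \tag{17}$$

**Proof.** Hadamard's theorem [16] states that a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $R^n$. Here its inverse is $1/m$-Lipschitz, so $\|q(x)\|\ge m\|F(x)\|$. Define

$$\Phi(x)=\int_0^1\langle F(x+stF(x)),F(x)\rangle\,ds-\frac12\|F(x)\|^2 .$$

Since $tM\le1/3$,

$$\tfrac13\|F\|^2\le\Phi\le\tfrac23\|F\|^2. \tag{18}$$

Write $J_s=J(x+stF)$, with $F$ and $J$ evaluated at $x$. We have

$$q=\int_0^1J_sF\,ds,\qquad \int_0^1\big(F(x+stF)-F\big)\,ds=t\int_0^1(1-s)J_sF\,ds .$$

Differentiation therefore gives

$$\begin{aligned}\nabla\Phi&=\int_0^1(I+stJ^T)J_s^TF\,ds+tJ^T\int_0^1(1-s)J_sF\,ds\\&=(I+tJ^T)q-\int_0^1(I+stJ^T)(J_s-J_s^T)F\,ds .\end{aligned}$$

Because $2\delta\|F\|\le(1-\zeta)\|q\|$,

$$\|\nabla\Phi-q\|\le\Big[\frac\zeta3+(1-\zeta)\Big(1+\frac\zeta6\Big)\Big]\|q\|\le\Big(1-\frac\zeta2\Big)\|q\|. \tag{19}$$

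The map $q$ has Lipschitz constant at most $M(2+tM)/t\le7M^2/\zeta$. For $y\in[x_k,x_{k+1}]$, we thus have $\|q(y)-q(x_k)\|\le\zeta\|q(x_k)\|/8$. Applying (19) at $y$ yields

$$\|\nabla\Phi(y)-q(x_k)\|\le(1-\zeta/4)\|q(x_k)\| .$$

Integrating along the step and using (18), we obtain

$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{\alpha\zeta}{4}\|q(x_k)\|^2\le\Big(1-\frac{3\zeta^3}{448\kappa^2}\Big)\Phi(x_k).$$

A second use of (18) gives (17). ∎

## 4. Sharpness of the Threshold

Fix a unit vector $b$, take $x_0=0$, and consider

$$F(x)=m(Qx-b),\qquad Q\in SO(n),\qquad m\|Q-Q^T\|\le2\delta. \tag{20}$$

These maps have constant Jacobians. They satisfy Assumptions A and C for every $M\ge m$, with $\rho=\infty$. The following proof is a standard random rotation argument.

**Theorem 4.1** Put $\varphi=\arccos(\min\{1,\delta/m\})$, and let $n$ be even with $n\varphi\le1/4$. Suppose that a randomized method uses at most $k$ evaluations. Suppose also that, for every map (20), with probability at least $1/2$ it evaluates $F$ at a point where $\|F\|\le\|F_0\|/2$. Then $k\ge n/4$.

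**Proof.** Draw $Q$ from Haar measure on $SO(n)$. The constraint in (20) fails only if $Q$ has an eigenangle in $(\pi/2-\varphi,\pi/2+\varphi)$. By [17, Chapter 3], the expected density of the eigenangles on $[0,\pi]$ is

$$\frac1\pi+\frac2\pi\sum_{j=1}^{n/2-1}\cos^2(j\theta)\le\frac n\pi .$$

So the constraint fails with probability at most $2n\varphi/\pi<1/6$. The method therefore succeeds on the random map with probability at least $5/12$.

Assume that $k<n/4$, and fix the random choices of the method. Let $v_1,\dots,v_k$ be its orthonormalized queries. When a query adds no new direction, we reveal the product with a new direction for free. Put $Y_j=\mathrm{span}\{Qv_1,\dots,Qv_j\}$.

Conditional on the past, $Qv_j$ is uniform on the unit sphere of $Y_{j-1}^\perp$. Hence

$$E\,\mathrm{dist}(b,Y_k)^2=\prod_{j=1}^k\Big(1-\frac1{n-j+1}\Big)=1-\frac kn .$$

Every evaluated residual has norm at least $m\,\mathrm{dist}(b,Y_k)$. Success thus requires $1-\mathrm{dist}(b,Y_k)^2\ge3/4$. By Markov's inequality this has probability at most $4k/(3n)<1/3$, a contradiction. ∎

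For $\delta\ge m$ the theorem applies in every even dimension. Together with Theorem 3.2, it shows that **the class defined by Assumption A admits a dimension-free evaluation bound if and only if $\delta<m$.** As $\delta$ increases to $m$, it also forces a cost of order at least $(1-\delta/m)^{-1/2}$. Some power of $1/(m-\delta)$ in (16) is therefore necessary.

The results have three limitations. First, we do not claim that the exponent in (16) is optimal. Second, the constant in (16) contains the factor $2^{125}$, and the difference parameters $\sigma_j$ decrease geometrically, so TFDA is not intended for computation. The iteration of Theorem 3.3 has neither of these drawbacks. Third, under Assumption C with no modulus of continuity, we have only located the threshold between $m/2$ and $m$.
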